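# Sketched Regression Through One Random Eigenvalue

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentiating a sketched least squares solver produces the matrix $(SA)^\dagger SB$, where $A$ holds the data, $B$ is a perturbation, and $S$ is the sketch. The main result of Liao, Pearlmutter, Potluru and Woodruff (2020) bounds the operator norm of this matrix when $S$ is a subsampled randomized Hadamard transform (SRHT). Their proof imports a subspace embedding theorem and a theorem on approximate matrix products. Later arguments shorten the linear algebra but still rest on matrix concentration. We give a short proof that starts from the definition of the SRHT and uses only scalar probability. We resample one row of the sketch and follow a single randomly chosen eigenvalue. Its drift and mean square displacement take one line each to compute, and they force it to be small. No trace inequality or matrix concentration theorem is needed. The proof has explicit constants, covers sampling with and without replacement, and bounds the distance from $(SA)^\dagger SB$ to $A^\dagger B$.

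## 1 Introduction

A program that calls a sketched regression routine may itself have to be differentiated, and one then needs to know how much the sketch disturbs the derivative. The analysis of Liao et al. (2020) rests on one operator norm estimate. We recall that estimate and then prove it from first principles.

### 1.1 Sketched Linear Regression

Let $A\in\mathbb R^{n\times d}$ have full column rank and smallest singular value $\sigma_{\min}(A)$. The minimizer of $\|Ax-b\|$ is $y=A^\dagger b$. Given a sketch $S\in\mathbb R^{m\times n}$, one computes $y_S=(SA)^\dagger Sb$ instead. Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\tilde O(f)$ stands for $f\cdot\mathrm{polylog}(f)$.

### 1.2 The Operator Norm Bound

When $A$ moves in a direction $B\in\mathbb R^{n\times d}$, the derivative of $y_S$ contains the term $-(SA)^\dagger SB\,y_S$. Lemma 2 of Liao et al. (2020) controls its coefficient. It states that if $\log n=d^{o(1)}$ and $S$ is an SRHT with $\tilde O((d+\log(1/\delta))/\epsilon^2)$ rows, then with probability $1-1/\mathrm{poly}(d)$,

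$$\|(SA)^\dagger SB\|\le\|A^\dagger B\|+\frac{\epsilon\sqrt{(1+d/k)(\|B\|^2+\|B\|_F^2/k)}}{\sigma_{\min}(A)}.\tag{1}$$

The parameter $k$ enters their proof as the larger of two stable ranks. One of these belongs to an orthonormal basis for the range of $A$, so $k=d$ there. We allow every $k>0$.

### 1.3 Our Contributions

- We give a complete proof of (1) in Sections 2 and 3. The simplification lies in the probabilistic step: a coupling of eigenvectors replaces the random Gram matrix by one real random variable. Beyond that, we need only the spectral theorem, Gaussian integrals, and elementary scalar inequalities.
- We obtain (1) from $O((d+\min\{k,d\}/\epsilon^2)\log d)$ rows, assuming only $\log n=O(d)$. This meets the row count of Lemma 2 for every $k$. It also meets the count $\tilde O(k/\epsilon^2)$ announced in the introduction of Liao et al. whenever $k\ge\epsilon^2d$. Section 4 shows that the latter count cannot hold for all $k$.

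The deterministic step and the scalar moment method are known. Section 5 gives their sources and compares the proof with the shortest earlier routes we know.

## 2 Main Results

We first fix the sketch, padding the data with zero rows if $n$ is not a power of two.

**Definition 1.** *Let $h_1^{\mathrm T},\dots,h_n^{\mathrm T}$ be the rows of the Walsh–Hadamard matrix, so that $h_j\in\{\pm1\}^n$ and $\sum_jh_jh_j^{\mathrm T}=nI$. Let $D$ be a diagonal matrix of independent uniform signs. Independently, draw $J=(j_1,\dots,j_m)$ uniformly from $\{1,\dots,n\}$, with or without replacement. The SRHT is the matrix $S$ whose $i$th row is $h_{j_i}^{\mathrm T}D/\sqrt m$.*

Without replacement, a required row count above $n$ may be replaced by $n$, since $S$ is then orthogonal.

**Theorem 2.** *Let $A\in\mathbb R^{n\times d}$ have full column rank, let $B\in\mathbb R^{n\times q}$, and put $R=B-AA^\dagger B$. For $k,\tau>0$ and $0<\delta<1$, set*

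$$L=2(d+\min\{k,q\})+4\ln\frac{2n}{\delta},\qquad p=\Big\lceil\ln\frac{2(d+q)}{\delta}\Big\rceil .$$

*If $S$ is an SRHT with $m\ge18pL(1+\tau^{-2})$ rows, then with probability at least $1-\delta$,*

$$\|(SA)^\dagger SB-A^\dagger B\|\le\frac{\tau\sqrt{\|R\|^2+\|R\|_F^2/k}}{\sigma_{\min}(A)}.\tag{2}$$

Randomness enters only through the following lemma, which we prove in Section 3.

**Lemma 3.** *Let $W\in\mathbb R^{n\times r}$ satisfy $\|W\|\le1$, and let $\eta,\delta\in(0,1)$. Suppose $L\ge2\|W\|_F^2+4\ln(2n/\delta)$ and $p=\lceil\ln(2r/\delta)\rceil$. An SRHT with $m\ge18pL/\eta^2$ rows satisfies $\|W^{\mathrm T}S^{\mathrm T}SW-W^{\mathrm T}W\|\le\eta$ with probability at least $1-\delta$.*

*Proof of Theorem 2.* Let the columns of $U$ be an orthonormal basis for the range of $A$. Write $R=\beta N$, where $\beta^2=\|R\|^2+\|R\|_F^2/k$, taking $N=0$ if $R=0$. Put $W=[\,U\ \ N\,]$. Since $U^{\mathrm T}N=0$, we have $\|W\|\le1$ and $\|W\|_F^2\le d+\min\{k,q\}$. Apply Lemma 3 with $\eta=\tau/\sqrt{1+\tau^2}$. With probability at least $1-\delta$,

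$$|\langle SWv,SWv'\rangle-\langle Wv,Wv'\rangle|\le\eta\|v\|\|v'\|\qquad\text{for all }v,v'.\tag{3}$$

Taking $v=v'=(x,0)$ shows that $SU$, and hence $SA$, has full column rank. Therefore

$$(SA)^\dagger SB-A^\dagger B=\beta\,(SA)^\dagger SN.$$

For a unit vector $z$, let $\xi=(SA)^\dagger SNz$ and write $A\xi=Ux$. Take $v=(x,0)$ and $v'=(x,-z)$ in (3). The first inner product is $\langle SA\xi,SA\xi-SNz\rangle$, which vanishes by the normal equations. The second is $\|x\|^2$. Thus

$$\|x\|^2\le\eta\|x\|\sqrt{\|x\|^2+1},$$

which rearranges to $\|x\|\le\tau$. Hence $\|\xi\|\le\tau/\sigma_{\min}(A)$, proving (2). □

**Corollary 4** (Liao et al., 2020, Lemma 2). *Fix $c>0$. Let $A,B\in\mathbb R^{n\times d}$ with $A$ of full column rank, $d\ge2$ and $\log n=O(d)$. Let $0<\epsilon\le1$ and $k>0$. Then (1) holds with probability at least $1-d^{-c}$ for every SRHT with at least $m_0$ rows, where*

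$$m_0=O\big((d+\min\{k,d\}/\epsilon^2)\log d\big)=O(\epsilon^{-2}d\log d).$$

*Proof.* Take $q=d$, $\delta=d^{-c}$ and $\tau=\epsilon\sqrt{1+d/k}$ in Theorem 2. Then $L=O(d)$, $p=O(\log d)$ and $d\tau^{-2}\le\min\{k,d\}/\epsilon^2$. Since $R$ is an orthogonal projection of $B$, we have $\|R\|\le\|B\|$ and $\|R\|_F\le\|B\|_F$. The triangle inequality gives (1). □

The parameter $\delta$ in the original row count does not appear in the original conclusion, and $m_0$ fits that count for every $\delta$.

Liao et al. note that their bound extends to other subspace embeddings, and so does (2). Any $S$ that preserves squared norms within $1\pm\eta$ on the range of $[\,A\ \ B\,]$ satisfies (3), and we used nothing else about $S$.

Their application to forward mode differentiation, equation (9) of their paper, also follows. With $X=(SA)^\dagger SB$, write

$$A^\dagger By-Xy_S=(A^\dagger B-X)y+X(y-y_S).$$

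Apply Theorem 2 with $q=k=1$ to each of the vectors $By$ and $b$. With probability at least $1-2\delta$,

$$\|A^\dagger By-Xy_S\|\le\frac{\sqrt2\,\tau}{\sigma_{\min}(A)}\Big(\min_x\|Ax-By\|+\|X\|\,\|Ay-b\|\Big).$$

## 3 Sketched Gram Matrices

This section proves Lemma 3. Put $w_j=W^{\mathrm T}Dh_j$ and $Q_j=w_jw_j^{\mathrm T}$. The exact and sketched Gram matrices are

$$G=W^{\mathrm T}W=\frac1n\sum_{j=1}^nQ_j,\qquad Y=W^{\mathrm T}S^{\mathrm T}SW=\frac1m\sum_{i=1}^mQ_{j_i}.$$

We must bound $\Delta=Y-G$.

### 3.1 Random Signs

Let $g\in\mathbb R^r$ be an independent standard Gaussian vector, and let $s_\ell\le1$ be the singular values of $W$. The entries of $Dh_j$ are independent uniform signs, so

$$\mathbb E\,e^{\|w_j\|^2/4}=\mathbb E\,e^{\langle Wg,Dh_j\rangle/\sqrt2}\le\mathbb E\,e^{\|Wg\|^2/4}=\prod_\ell(1-s_\ell^2/2)^{-1/2}\le e^{\|W\|_F^2/2}.$$

The two inequalities use $\cosh t\le e^{t^2/2}$ and, for $0\le t\le1$, the bound $1-t/2\ge e^{-t}$. By Markov's inequality and a union bound, $\max_j\|w_j\|^2\le L$ with probability at least $1-\delta/2$. Fix such a $D$ from now on. Then for all $j$ and $u$,

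$$\|Q_ju\|^2=\|w_j\|^2\langle w_j,u\rangle^2\le L\,u^{\mathrm T}Q_ju.\tag{4}$$

### 3.2 A Random Eigenvalue

Choose $i\in\{1,\dots,m\}$ and $j\in\{1,\dots,n\}$ uniformly and independently, and form $J'$ from $J$ by replacing $j_i$ with $j$. When sampling without replacement, skip the move if $j$ already occurs in $J$. The sample $J$ is uniform and each move is as likely as its reverse. Hence $(J,J')$ is *exchangeable*: it has the same law as $(J',J)$. Let $\Delta'$ be the matrix $\Delta$ computed from $J'$. Unless the move is skipped,

$$\Delta-\Delta'=(Q_{j_i}-Q_j)/m.$$

For each possible sample, fix an orthonormal eigenbasis of its matrix $\Delta$. The key step is the following choice.

> Pick $u$ uniformly from the eigenbasis of $\Delta$, independently of $(i,j)$. Then pick $u'$ from the eigenbasis of $\Delta'$ with probability $\langle u,u'\rangle^2$. Let $\lambda$ and $\lambda'$ be their eigenvalues.

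Given $J$ and $J'$, the pair $(u,u')$ has probability $\langle u,u'\rangle^2/r$. This expression is symmetric, so $(\lambda,\lambda')$ is exchangeable too.

Now $(\lambda I-\Delta')u=(\Delta-\Delta')u$. Expanding the left side in the eigenbasis of $\Delta'$ gives

$$\mathbb E_{u'}(\lambda-\lambda')=u^{\mathrm T}(\Delta-\Delta')u,\qquad\mathbb E_{u'}(\lambda-\lambda')^2=\|(\Delta-\Delta')u\|^2.$$

Average over $i$ and $j$. For the second identity use $\|a-b\|^2\le2\|a\|^2+2\|b\|^2$, then (4), then $Y+G=\Delta+2G$ with $\|G\|\le1$. We obtain

$$\mathbb E[\lambda-\lambda'\mid J,u]=\frac{u^{\mathrm T}(Y-G)u}{m}=\frac\lambda m,\tag{5}$$

$$\mathbb E[(\lambda-\lambda')^2\mid J,u]\le\frac{2L}{m^2}\,u^{\mathrm T}(Y+G)u\le\frac{2L}{m^2}(2+\lambda).\tag{6}$$

Both statements survive the skipped moves. The omitted terms are those with $j$ in $J$; they cancel in pairs in (5) and are nonnegative in (6).

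### 3.3 A Scalar Moment Bound

The mean of the convex function $t^{2p-2}$ on an interval is at most the average of its endpoint values. Hence, for real $a$ and $b$,

$$(a-b)(a^{2p-1}-b^{2p-1})\le p\,(a-b)^2(a^{2p-2}+b^{2p-2}).\tag{7}$$

It follows that

$$\begin{aligned}
\mathbb E\lambda^{2p}&=m\,\mathbb E\big[(\lambda-\lambda')\lambda^{2p-1}\big]&&\text{by (5)}\\
&=\tfrac m2\,\mathbb E\big[(\lambda-\lambda')(\lambda^{2p-1}-\lambda'^{\,2p-1})\big]&&\text{by exchangeability}\\
&\le mp\,\mathbb E\big[(\lambda-\lambda')^2\lambda^{2p-2}\big]&&\text{by (7) and exchangeability}\\
&\le\tfrac{\eta^2}{9}\,\mathbb E\big[(2+\lambda)\lambda^{2p-2}\big]&&\text{by (6) and }m\ge18pL/\eta^2.
\end{aligned}$$

Put $\mu=(\mathbb E\lambda^{2p})^{1/(2p)}$. Hölder's inequality gives $9\mu^2\le\eta^2(2+\mu)$. This forces $\mu\le1$, and then $\mu^2\le\eta^2/3$. Since $\lambda$ is uniform among the $r$ eigenvalues of $\Delta$, Markov's inequality yields

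$$\Pr(\|\Delta\|>\eta)\le r\Pr(|\lambda|>\eta)\le r\,3^{-p}\le\delta/2.$$

Adding the failure probability $\delta/2$ from Section 3.1 proves Lemma 3, and completes the proof of (1). □

## 4 Small Values of $k$

This section is not needed for the proof above. It explains why the count $\tilde O(k/\epsilon^2)$ requires a restriction on $k$. The example is a perturbed variant of the coupon collector example in Tropp (2011, Section 3.3).

**Lemma 5.** *Let $d\to\infty$ through powers of two, let $n=d^2$, and suppose $m<d$ and $m^2/d\to\infty$. There are $A,B\in\mathbb R^{n\times d}$ of full column rank such that, for all $k\ge1$ and $\epsilon\le1$, inequality (1) fails with probability at least $1/2-o(1)$.*

*Proof.* Let $t=1/(d(d+3))$, and take $A=[\,I\ \ tI\ \ 0\,]^{\mathrm T}$ and $B=[\,0\ \ I\ \ 0\,]^{\mathrm T}$, where $I$ is $d\times d$. The right side of (1) is at most $d+2$.

On its first $2d$ coordinates, a Walsh–Hadamard row in Sylvester's ordering has the form $(f,\pm f)$, where $f$ is one of $d$ orthogonal sign vectors. These $2d$ types are equally frequent. Since $m<d$, some vector $f_0$ is never sampled.

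With probability $1-o(1)$, some vector $f_1$ is sampled with both signs. Indeed, each draw is of a new type with conditional probability at least $1/2$, so the first $\lfloor m/2\rfloor$ draws contain at least $m/8$ types with probability $1-o(1)$. If no two of these types are opposite, the remaining draws miss all their opposites with probability at most $e^{-m^2/(32d)}$.

Condition on such a sample. Let $D_1,D_2$ be the first two $d\times d$ diagonal blocks of $D$, and put $v=D_1f_0$. Orthogonality gives $SAv=tSBv$. Therefore $(SA)^\dagger SBv=\Pi v/t$, where $\Pi$ is the orthogonal projection onto the row space of $SA$. Subtracting two rows that carry $f_1$ with opposite signs shows that this space contains $D_2f_1$. Hence

$$\|(SA)^\dagger SB\|\ge\frac{\|\Pi v\|}{t\sqrt d}\ge\frac{|\langle D_1f_0,D_2f_1\rangle|}{td}.$$

The numerator is the absolute value of a sum of independent signs, so it is at least $1$ with probability at least $1/2$. In that event the norm is at least $d+3$. □

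For example, if $k=d^{2/3}$ and $\epsilon=1/2$, every row count between $k$ and $k\cdot\mathrm{polylog}(k)$ fails for large $d$.

## 5 Related work

**Sketched least squares.** Bounds for one right-hand side go back to Sarlós (2006) and Drineas et al. (2011). Liao et al. (2020) prove (1) by combining a Neumann series, a subspace embedding theorem, and the stable rank matrix product theorem of Cohen et al. (2016). Our normalization $\beta$ comes from the last of these papers, which also treats regression with several right-hand sides.

Epperly (2025, Theorem C.2) derives a regression bound of the right order from the embedding property alone. The normal equations argument after (3) is a form of Wielandt's inequality. It appears in Jia and Wan (2026, Theorem 3.7) and in Martinsson and Nakatsukasa (2026, Proposition 4.1). We only apply it to the weighted matrix $[\,U\ \ N\,]$.

**Analysis of the SRHT.** These deterministic arguments assume the embedding property, which is the hard part of (1). The shortest earlier route we know combines them with the analysis of Tropp (2011). We keep its plan of flattening and then sampling, which is due to Ailon and Chazelle (2009). Tropp's proof uses Ledoux's concentration inequality for convex functions, a matrix Chernoff bound resting on Lieb's concavity theorem, and the comparison of sampling models by Gross and Nesme (2010). Section 3 needs none of the three. Its Gaussian linearization is standard; see Hsu et al. (2012).

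**Elementary matrix concentration.** Sampling estimates like Lemma 3 go back to Rudelson (1999), and we claim no novelty for the estimate itself. Oliveira (2010) proves such bounds from the Golden–Thompson inequality. Tropp (2015) bounds the expected norm using symmetrization, a trace form of the arithmetic–geometric mean inequality, and a matrix Khintchine inequality.

The closest work is Mackey et al. (2014), which extends to matrices the exchangeable pair method of Stein and Chatterjee (see Chatterjee, 2007). The resampling move and the form of (5) and (6) come from that line of work, and Section 3.3 is Chatterjee's scalar moment argument. Mackey et al. rebuild the method for matrix functions. They use the generalized Klein inequality and a mean value trace inequality, followed by a matrix Laplace transform or Schatten norm estimates.

Written with traces, our calculation would be a case of their moment method. What Section 3.2 adds is that the exchangeable pair of matrices yields an exchangeable pair of *numbers* with the same drift and variance bound. The scalar argument then applies unchanged, and the matrix extension is no longer needed.

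The weights $\langle u,u'\rangle^2$ are classical. They are the transition probabilities between successive quantum measurements, and they occur in Hoffman and Wielandt (1953), in the usual proof of Klein's inequality, and in Nussbaum and Szkoła (2009). We have not seen them used to construct a scalar exchangeable pair for matrix concentration.

## 6 Discussion and Future Work

The operator norm bound behind differentiated sketched regression follows from the normal equations, a bound on row lengths, and the two conditional moments (5) and (6).

Theorem 2 carries logarithms of $n$ and $q$. They cost nothing under the hypotheses of (1), but the matrix product bound of Cohen et al. (2016) avoids both, and we do not recover that bound in full. It would be useful to know whether a nonuniform choice of the eigenvector $u$ removes the dependence on $q$, and whether the same coupling gives a comparably short analysis of sparse sketches.

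## References

N. Ailon and B. Chazelle. The fast Johnson–Lindenstrauss transform and approximate nearest neighbors. *SIAM Journal on Computing*, 39(1):302–322, 2009.

S. Chatterjee. Stein's method for concentration inequalities. *Probability Theory and Related Fields*, 138:305–321, 2007.

M. B. Cohen, J. Nelson, and D. P. Woodruff. Optimal approximate matrix product in terms of stable rank. In *ICALP*, 2016. arXiv:1507.02268.

P. Drineas, M. W. Mahoney, S. Muthukrishnan, and T. Sarlós. Faster least squares approximation. *Numerische Mathematik*, 117(2):219–249, 2011.

E. N. Epperly. Make the most of what you have: Resource-efficient randomized algorithms for matrix computations. arXiv:2512.15929, 2025.

D. Gross and V. Nesme. Note on sampling without replacing from a finite collection of matrices. arXiv:1001.2738, 2010.

A. J. Hoffman and H. W. Wielandt. The variation of the spectrum of a normal matrix. *Duke Mathematical Journal*, 20:37–39, 1953.

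D. Hsu, S. M. Kakade, and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability*, 17(52):1–6, 2012.

Z. Jia and X. Wan. A numerical analysis of sketched large LS problems and stopping criteria for iterative solvers. arXiv:2602.10424, 2026.

H. Liao, B. A. Pearlmutter, V. K. Potluru, and D. P. Woodruff. Automatic differentiation of sketched regression. In *AISTATS*, PMLR 108, 2020.

L. Mackey, M. I. Jordan, R. Y. Chen, B. Farrell, and J. A. Tropp. Matrix concentration inequalities via the method of exchangeable pairs. *Annals of Probability*, 42(3):906–945, 2014.

P.-G. Martinsson and Y. Nakatsukasa. Fast on-the-fly error estimation for low-rank approximation. arXiv:2612.47622, 2026.

M. Nussbaum and A. Szkoła. The Chernoff lower bound for symmetric quantum hypothesis testing. *Annals of Statistics*, 37(2):1040–1057, 2009.

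R. I. Oliveira. Sums of random Hermitian matrices and an inequality by Rudelson. arXiv:1004.3821, 2010.

M. Rudelson. Random vectors in the isotropic position. *Journal of Functional Analysis*, 164(1):60–72, 1999.

T. Sarlós. Improved approximation algorithms for large matrices via random projections. In *FOCS*, pages 143–152, 2006.

J. A. Tropp. Improved analysis of the subsampled randomized Hadamard transform. *Advances in Adaptive Data Analysis*, 3:115–126, 2011.

J. A. Tropp. The expected norm of a sum of independent random matrices: An elementary approach. arXiv:1506.04711, 2015.
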